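# Realized range-based estimation of integrated variance when trade times are unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

The central limit theorem of Christensen and Podolskij (2007) for realized range-based variance requires either the whole price path or a known equidistant grid of noise-free prices. With the whole path, its variance factor is 0.407. We prove a central limit theorem for the same price process when only the high, low and close of each of $n$ intervals are recorded. The trades behind them may be irregular, clustered, driven by an intensity that is correlated with the price, and contaminated by dependent noise as large as realized variance can tolerate. The estimator uses neither the number of trades, nor their times, nor the law of the noise. It suffices that the number of trades per interval grows like an arbitrarily small power of $n$. The variance factor can be brought arbitrarily close to 0.258, the optimum for scale-equivariant statistics of a single interval under continuous, noise-free observation.

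## 1 Introduction

Integrated variance ($IV$) is the standard ex-post measure of the risk of an asset. Its best known estimator is realized variance ($RV$), the sum of $n$ squared intraday returns. The error of $RV$, scaled by $\sqrt n$, is asymptotically mixed normal with variance twice the integrated quarticity (Barndorff-Nielsen and Shephard, 2002).

Highs and lows are more informative than returns (Parkinson, 1980; Garman and Klass, 1980). Christensen and Podolskij (2007), henceforth CP, showed that realized range-based variance ($RRV$) lowers the factor 2 to 0.407. Their theory has been extended to quadratic forms in the high, low and close (Klößner, 2008), multipower variation (Christensen and Podolskij, 2012), path functionals (Duembgen and Podolskij, 2015) and candlestick wicks (Li, Nolte, Nolte and Yu, 2025). For continuously observed Brownian motion, the best homogeneous statistic of one interval has factor 0.258 (Saichev, Sornette and Filimonov, 2009).

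A recorded high, however, is the largest of finitely many noisy prices. With $m$ trades per interval, the relative bias of the range is of order $m^{-1/2}$, which can be ignored only if $m/n\to\infty$. Existing corrections bring in outside information. CP and Rogers and Satchell (1991) use the size of an equidistant grid. Christensen, Podolskij and Vetter (2009) add a model for the noise, and Martens and van Dijk (2007) rescale by past daily ranges. We know of no central limit theorem (CLT) for a range-based estimator that covers an unknown trading mechanism with $m=o(n)$.

This paper gives one. The estimator is a weighted realized variance,
$$
RRV^\Delta(f)=\sum_{i=1}^n r_i^2\,F\!\left(\frac{u_i}{|r_i|},\frac{v_i}{|r_i|}\right),
$$
where $r_i$ is the return, $u_i$ and $v_i$ are the upper and lower wicks, and $F$ is a fixed function. There are three contributions. First, we show that irregular trading acts on the high and low, to every order, like a signed mixture of small equal shortenings of the two wicks. Second, any unbiased homogeneous statistic can be made insensitive to such shortening, to any given order, at an arbitrarily small cost in variance. Together these yield a CLT for $m\ge n^\gamma$, with $\gamma>0$ as small as desired. Third, we give a closed-form estimator that works for all $\gamma>0$ at once, with factor arbitrarily close to 0.284.

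The idea of correcting for discrete monitoring by moving a barrier is due to Siegmund (1979); see also Broadie, Glasserman and Kou (1997). Blanchet and Glynn (2006) give an expansion to all orders for the maximum of a random walk. Here there are two barriers and dependent monitoring times, and the corrections are cancelled without being computed.

Section 2 presents the model and the results, and Section 3 concludes. Proofs are in the Appendix.

## 2 A semimartingale framework

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, the efficient log-price is
$$
p_t=p_0+\int_0^t\mu_u\,du+\int_0^t\sigma_u\,dW_u ,
$$
with $\mu$ predictable and locally bounded. Put $IV=\int_0^1\sigma_u^2du$ and $IQ=\int_0^1\sigma_u^4du$. We keep the volatility condition of CP.

**Assumption (V).** *The process $\sigma$ never vanishes, and*
$$
\sigma_t=\sigma_0+\int_0^t\mu'_u\,du+\int_0^t\sigma'_u\,dW_u+\int_0^tv'_u\,dB'_u ,
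$$
*where $\mu',\sigma',v'$ are adapted and càdlàg, and $(W,B')$ is a standard bivariate Brownian motion.*

### 2.1 The trading mechanism

For each $n$, trading opportunities form a simple, locally finite point process $\Xi^n$ on $\mathbb R$. Each point $t$ has a mark $\varepsilon_t\in[-1,1]$, and the marked process is independent of $\mathcal F$. An integer $m=m_n$, unknown to the econometrician, sets its time scale.

**Assumption (T).**

- **(T1)** *The law of $\Xi^n$ is invariant under a time shift by $1/(mn)$, and under changing the sign of all marks.*
- **(T2)** *For every $k$ there is a $C_k$ such that, for all $n$, $t$ and $x\ge1$, two quantities are at most $C_kx^{-k}$. The first is the probability that $(t,t+x/(mn)]$ contains no point. The second is the total variation distance between the joint law of the restrictions of $\Xi^n$ to $(-\infty,t]$ and $(t+x/(mn),\infty)$ and the product of their laws.*
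- **(T3)** *Each point $t$ receives an independent uniform variable, and is a trade if that variable is at most $\rho_t$. Here $\rho$ is a continuous $(\mathcal F_t)$-Itô semimartingale with values in $(0,1]$ and locally bounded coefficients. The trade price is $p_t+\omega_n\varepsilon_t$, with $0\le\omega_n=o(n^{-3/4})$.*

We set $(p_t,\rho_t)=(p_0,\rho_0)$ for $t<0$. We also admit the continuous noise-free record under (T), with $m=\infty$.

The grid of CP is the case $\Xi^n=\mathbb Z/(mn)$, $\rho=1$, $\omega_n=0$. Other examples are grids with random non-trading, Cox processes whose intensity is correlated with $p$ and $\sigma$, and Poisson cluster processes whose cluster lengths have all moments. The noise may be serially dependent and may depend on the durations. The rate in (T3) is the one that $RV$ itself needs, since IID noise biases $RV$ by a multiple of $n\omega_n^2$.

The $i$th *bar* opens at the last trade at or before $(i-1)/n$ and closes at the last trade at or before $i/n$. It consists of these two trades and all those in between. Let $r_i$ be close minus open, $H_i$ high minus open, and $L_i$ open minus low. The two wicks and the body are
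$$
z_i=(u_i,v_i,c_i)=(H_i-r_i^+,\;L_i-r_i^-,\;|r_i|).
$$
We write $Z=(U,V,D)$ for this triple when a standard Brownian motion is observed continuously on $[0,1]$.

### 2.2 Range-based estimation of integrated variance

Let $s_{W,m}$ be the range of $(W_{k/m})_{0\le k\le m}$ and $\lambda_{j,m}=\mathbb E s_{W,m}^j$. Let $\lambda_j$ be the limit as $m\to\infty$. CP study $RRV^\Delta_m=\lambda_{2,m}^{-1}\sum_i(H_i+L_i)^2$. For the equidistant grid with $m\to\infty$, and for the continuous record, they prove
$$
\sqrt n\,(RRV_m^\Delta-IV)\xrightarrow{d_s}\sqrt\Lambda\int_0^1\sigma_u^2\,dB_u,\qquad \Lambda\simeq0.407 .
$$
Here $B$ is a Brownian motion independent of $\mathcal F$, and $d_s$ denotes $\mathcal F$-stable convergence in law. Off the grid, knowing the number of trades does not rescue this result.

**Proposition 1.** *Let $p=W$, and let $m$ be even with $m\to\infty$ and $m=o(n)$. Suppose noise-free trades occur at the times $2j/(mn)$ and $2j/(mn)-(mn)^{-3}$, $j\in\mathbb Z$, so that each interval has exactly $m$ trades. Then $\sqrt n\,(RRV^\Delta_m-IV)\to-\infty$ in probability.*

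This scheme satisfies (T) with $m/2$ in place of $m$.

#### 2.2.1 Kernels of higher order

Let $\mathcal H$ be the set of measurable functions $f(u,v,c)$ that are homogeneous of degree two, symmetric in $(u,v)$, and satisfy $\mathbb Ef(Z)=1$ and $\mathbb Ef(Z)^2<\infty$. Put
$$
\Lambda_f=\operatorname{var}f(Z),\qquad \Lambda^*=\inf_{f\in\mathcal H}\Lambda_f .
$$
The law of a Brownian bar is unchanged by swapping the wicks or by changing the sign of the return. Hence $\Lambda^*$ is also the optimum over all unbiased homogeneous functions of the high, low and close. Saichev et al. (2009) evaluate it as $\Lambda^*\simeq0.258$.

**Definition 1.** A *kernel* is a function
$$
f(u,v,c)=c^2F(u/c,v/c),\qquad F(x,y)=\int_x^\infty\!\!\int_y^\infty g ,
$$
with $g\in C_c^\infty((0,\infty)^2)$ symmetric and $f(u,v,0)=0$. It has *order $K$* if, as $\beta\downarrow0$,
$$
\Phi_f(\beta):=\mathbb Ef\big((U-\beta)^+,(V-\beta)^+,D\big)=1+O(\beta^{K+1}).
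$$

The function $\Phi_f$ is smooth, so the definition amounts to $K+1$ linear conditions on $g$. They involve Brownian motion only. Our first result shows that they cost nothing in variance.

**Theorem 1.** *For every $f_0\in\mathcal H$, $K\ge1$ and $\eta>0$, there is a kernel $f$ of order $K$ with $\mathbb E|f(Z)-f_0(Z)|^2<\eta$.*

The proof smooths $f_0$ and then adds $K$ corrections, which act only on bars with a very short wick. Their coefficients solve a $K\times K$ linear system.

**Remark 1.** The case $K=1$ shows the mechanism. Shortening both wicks by $\beta$ lowers the mean squared range by $8\sqrt{2/\pi}\,\beta+o(\beta)$. It also creates bars with a missing wick, and $\mathbb E[D^2;U\le\beta]=4\sqrt{2/\pi}\,\beta+o(\beta)$. Adding the squared return once for each missing wick therefore cancels the first-order loss. A kernel uses a smoothed version of this rule.

#### 2.2.2 Asymptotic distribution theory

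Set $RRV^\Delta(f)=\sum_{i=1}^nf(z_i)$ and $RRQ^\Delta=n\lambda_4^{-1}\sum_{i=1}^n(H_i+L_i)^4$. The following is the main result.

**Theorem 2.** *Let $f$ be a kernel of order $K\ge1$. Assume (V) and (T), with $m\ge n^\gamma$ for some $\gamma>1/(K+1)$. Then*
$$
\sqrt n\,\big(RRV^\Delta(f)-IV\big)\xrightarrow{d_s}\sqrt{\Lambda_f}\int_0^1\sigma_u^2\,dB_u ,
$$
*and $RRQ^\Delta\to IQ$ in probability.*

Theorems 1 and 2 combine as follows.

**Corollary 1.** *For every $\gamma>0$ and $\Lambda'>\Lambda^*$, there is a kernel $f$ with $\Lambda_f<\Lambda'$ such that*
$$
\frac{\sqrt n\,\big(RRV^\Delta(f)-IV\big)}{\sqrt{\Lambda_f\,RRQ^\Delta}}\xrightarrow{d}N(0,1)
$$
*in every model that satisfies (V) and (T) with $m\ge n^\gamma$.*

**Remark 2.** The corollary covers the continuous record of CP, and their grid whenever $m$ grows polynomially, with a smaller variance in both cases. Within $\mathcal H$, the factor $\Lambda^*$ cannot be improved even with a continuous record.

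#### 2.2.3 An estimator in closed form

The kernel in Corollary 1 depends on $\gamma$. This dependence can be removed at a small cost in variance.

Let $\kappa$ be smooth on $[0,1]$, constant near 0 and zero near 1, with $\int_0^1\kappa=0$. Let $\chi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Define
$$
f_\eta(u,v,c)=c^2+a_\eta(2u+c,c)+a_\eta(2v+c,c),\qquad a_\eta(S,c)=S^2\kappa(c/S)\chi(S/\eta).
$$
Let $f_0$ be the same function without the factor $\chi$. By Lévy's joint law of the maximum and the endpoint, $D/(2U+D)$ is uniform and independent of $2U+D$. Thus $\mathbb Ef_\eta(Z)=1$ for all $\eta\ge0$.

**Theorem 3.** *Assume (V) and (T), with $m\ge n^\gamma$ for some $\gamma>0$. With $\eta_n=1/(\sqrt n\log n)$,*
$$
\sqrt n\,\big(RRV^\Delta(f_{\eta_n})-IV\big)\xrightarrow{d_s}\sqrt{\Lambda_{f_0}}\int_0^1\sigma_u^2\,dB_u .
$$

**Remark 3.** Let $\kappa$ approach $\tfrac{\alpha}{4}(1-3\theta^2)$ in $L^2(d\theta)$. Then $f_0$ approaches
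$$
(1-\alpha)c^2+\alpha\{u(u+c)+v(v+c)\},
$$
a combination of the kind used by Yang and Zhang (2000). The term in braces is the Rogers–Satchell statistic. It has variance 0.331 and conditional mean one given the return. The choice $\alpha\simeq0.858$ therefore gives the factor $2(0.331)/2.331\simeq0.284$.

## 3 Conclusions and directions for future research

The efficiency of range-based estimation does not depend on knowing how the highs and lows were sampled. Under polynomial growth of the number of trades, a fixed function of each bar removes the effects of irregular trading and small noise. It retains essentially all the precision of the best homogeneous statistic.

The results have three limits. They do not cover bounded or subpolynomial $m$, where the theorem of CP remains the tool for a known grid. They concern statistics of one bar at a time, whereas pooling bars in the ideal Brownian model attains the Cramér–Rao factor $2/8.471\simeq0.236$ (Meilijson, 2011). Finally, they are asymptotic, and we have not studied the choice of kernel in finite samples.

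## A Appendix

We write $\lesssim$ for inequality up to a constant, $\phi_t$ for the $N(0,t)$ density, and $\phi=\phi_1$. Put $R=h_++h_-$. Brownian motion started at 0 and killed outside $(-h_-,h_+)$ has density
$$
\begin{aligned}
Q_t(x;h_+,h_-)&=\sum_{k\in\mathbb Z}\big[\phi_t(x+2kR)-\phi_t(2h_+-x+2kR)\big]\\
&=\frac2R\sum_{k\ge1}e^{-k^2\pi^2t/(2R^2)}\sin\frac{k\pi h_+}{R}\sin\frac{k\pi(h_+-x)}{R}.
\end{aligned}
$$
Use the first series for $R\ge1$ and the second for $R\le1$. For every $A$ and every partial derivative $\partial$, of any order, in $(x,h_+,h_-)$, this gives
$$
|\partial Q_t|\lesssim\min(1,R^A)\,e^{-x^2/8},\qquad t\in[\tfrac12,2],\quad h_\pm\ge0,\quad -h_-\le x\le h_+ . \tag{A.1}
$$

For a kernel $f$, set $G(h_+,h_-,x)=g\big((h_+-x^+)/|x|,(h_--x^-)/|x|\big)$, extended by zero. This function is smooth away from the origin and homogeneous of degree zero. For some $\delta>0$, it vanishes unless $h_\pm$, $h_+-x$, $h_-+x$ and $|x|$ all exceed $\delta R$. A bar $(H,L,r)$ with wicks and body $z$ satisfies
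$$
f(z)=\iint G(h_+,h_-,r)\,1\{H\le h_+,L\le h_-\}\,dh_+dh_- . \tag{A.2}
$$
By Brownian scaling,
$$
t\,\Phi_f(\beta/\sqrt t)=\iiint G(h_+,h_-,x)\,Q_t(x;h_++\beta,h_-+\beta)\,dx\,dh_+dh_- . \tag{A.3}
$$
By (A.1), $\Phi_f$ is smooth on $[0,\infty)$.

We also regard $f$ as a function of $(H,L,r)$ on the convex cone $\{H\ge r^+,L\ge r^-\}$. There it is homogeneous of degree two and smooth away from the origin, so *its gradient is Lipschitz*. It is also *even*, meaning that it is unchanged when all prices change sign.

### A.1 Proof of Proposition 1

Deleting the trades at $2j/(mn)-(mn)^{-3}$ changes $RRV_m^\Delta$ by $o_p(n^{-1/2})$. Hence
$$
RRV^\Delta_m=\lambda_{2,m/2}/\lambda_{2,m}+O_p(n^{-1/2}),
$$
and it suffices to show $\lambda_{2,m}-\lambda_{2,m/2}\gtrsim m^{-1/2}$.

For partial sums of exchangeable variables, the formula of Kac (1954) reads $\mathbb E\max_{0\le k\le m}S_k=\sum_{k=1}^m\mathbb ES_k^+/k$. Applied conditionally, it gives
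$$
\mathbb E[s_{W,m}\mid W_1=x]=\frac1m\sum_{k=1}^m\zeta(k/m),\qquad \zeta(t)=\mathbb E\big|x+\sqrt{(1-t)/t}\,N\big|,
$$
with $N$ standard normal. Since $\zeta$ is decreasing,
$$
\mathbb E[s_{W,m}-s_{W,m/2}\mid W_1=x]\ge\frac{\zeta(1/m)-\zeta(2/m)}m\gtrsim m^{-1/2}
$$
for $1\le|x|\le2$ and large $m$. Finally, $s_{W,m}^2-s_{W,m/2}^2\ge2|W_1|(s_{W,m}-s_{W,m/2})\ge0$. ∎

### A.2 Proof of Theorem 1

Every symmetric $F\in C_c^\infty((0,\infty)^2)$ defines a kernel, and $U,V,D>0$ almost surely. So $f_0(Z)$ can be approximated in $L^2$ by kernels. We show that the derivatives $\Phi_f^{(j)}(0)$, $1\le j\le K$, can then be adjusted freely by an arbitrarily small change in $L^2$.

**Corrections.** By (A.3),
$$
\Phi_f^{(j)}(0)=2\iiint g(u/c,v/c)\,Q^{(j)}(u,v,c)\,du\,dv\,dc,
$$
where $Q^{(j)}=\partial_\beta^jQ_1(c;u+c+\beta,v+\beta)|_{\beta=0}$ is symmetric in $(u,v)$. Let $\varphi\in C_c^\infty(0,\infty)$, and let $\iota_\epsilon$ be a smooth probability density supported in $(\epsilon,2\epsilon)$. Let $f^{\epsilon,\varphi}$ be the kernel with
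$$
g(x,y)=\iota_\epsilon(x)\varphi(y)+\varphi(x)\iota_\epsilon(y).
$$
Then $|f^{\epsilon,\varphi}|\lesssim c^2\,1\{\min(u,v)\le2\epsilon c\}$, so $f^{\epsilon,\varphi}(Z)\to0$ in $L^2$ as $\epsilon\downarrow0$. Dominated convergence and the substitution $(c,v)=(\theta R,(1-\theta)R)$ give
$$
\Phi^{(j)}_{f^{\epsilon,\varphi}}(0)\to4\int_0^1\theta\,\varphi\Big(\frac{1-\theta}{\theta}\Big)\Psi_j(\theta)\,d\theta, \tag{A.4}
$$
where
$$
\Psi_j(\theta)=\int_0^\infty R^2\sum_{k\in\mathbb Z}P_j(k)\,\phi^{(j)}\big((\theta+2k)R\big)\,dR,\qquad P_j(k)=(4k)^j-(4k+2)^j .
$$
The polynomial $P_j$ has exact degree $j-1$.

**The functions $\Psi_1,\dots,\Psi_K$ are linearly independent on $(0,1)$.** By (A.1), we may differentiate in $\theta$ under the integral. After $N\ge j-2$ differentiations, the series can be integrated term by term:
$$
\Psi_j^{(N)}(\theta)=(-1)^N\frac{(N+2)!}2\,M_j\sum_kP_j(k)\frac{\operatorname{sgn}(\theta+2k)^{j+N}}{|\theta+2k|^{N+3}},\qquad M_j=\int_0^\infty x^2\phi^{(j)}(x)\,dx. \tag{A.5}
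$$
We have $M_1=-2\phi(0)$, $M_2=1$, and $M_j=-2\phi^{(j-3)}(0)$ for $j\ge3$. Thus $M_j=0$ exactly when $j$ is even and at least 4.

Suppose $\sum_ja_j\Psi_j=0$, and take $N=K$. The resulting series extends meromorphically to $\mathbb C$. For $k\ge0$, the coefficient of $(\theta+2k)^{-K-3}$ is a nonzero constant times $\sum_ja_jM_jP_j(k)$. These coefficients must all vanish, so $a_jM_j=0$ for every $j$.

If some $a_j\neq0$, take the largest such $j$. It is even and at least 4. By (A.5) with $N=j-3$, all other remaining terms have vanishing $N$th derivative. Hence $\Psi_j^{(j-3)}=0$. On the other hand, inserting a factor $R^\epsilon$ and using (A.1) gives
$$
\Psi_j^{(j-3)}(\theta)=\lim_{\epsilon\downarrow0}\ \int_0^\infty x^{j-1+\epsilon}\phi^{(2j-3)}(x)\,dx\ \cdot\ \sum_k\frac{P_j(k)\operatorname{sgn}(\theta+2k)}{|\theta+2k|^{j+\epsilon}} .
$$
Because $P_j$ has odd degree $j-1$, the two tails of the sum have the same sign. The sum is therefore asymptotic to a nonzero multiple of $1/\epsilon$. After $j-1$ integrations by parts, the integral equals a factor with nonzero limit times
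$$
\int_0^\infty x^\epsilon\phi^{(j-2)}(x)\,dx=\epsilon(\epsilon-2)\cdots(\epsilon-j+4)\int_0^\infty x^\epsilon\phi(x)\,dx .
$$
This identity follows from $\phi_t''=2\partial_t\phi_t$ and scaling. Its right side has a simple zero at $\epsilon=0$. So $\Psi_j^{(j-3)}\ne0$, a contradiction.

**Conclusion.** By linear independence, we can choose $\varphi_1,\dots,\varphi_K$ so that the limits in (A.4) form the identity matrix. Given a kernel $f$ and a small $\epsilon$, there are then coefficients $x_k(\epsilon)$, bounded as $\epsilon\downarrow0$, such that $f+\sum_kx_k(\epsilon)f^{\epsilon,\varphi_k}$ has $\Phi^{(j)}(0)=0$ for $1\le j\le K$. The added term tends to zero in $L^2$. Starting with $f$ close to $f_0$ and dividing by the mean, which is close to one, completes the proof. ∎

### A.3 Proof of Theorem 2

We first study a single Brownian bar. Fix $a\in(0,1]$ and let $b$ be small. Let $W$ be a Brownian motion on $[-1,\infty)$. Let $\Pi$ be an independent point process with marks $e_t$, satisfying (T1) and (T2) with $n=1$, and suppose
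$$
|e_t|\le w\le b,\qquad m\ge b^{-2-2a}.
$$
Let $o$ and $o'$ be the last points of $\Pi$ at or before 0 and 1. The prices $W_t+e_t$, $t\in\Pi\cap[o,o']$, form a bar $(H,L,r)$ with wicks and body $z$. Functionals of the bar are set to zero if $o\le-1$. A quantity is *negligible* if it is $O(b^A)$ for every $A$. All bounds depend on $\Pi$ only through $a$ and the constants in (T2).

Put $\ell=b^{2+a}$. Let $\Omega_b$ be the event that, within $[-1,2]$, every interval of length $\ell$ meets $\Pi$ and $W$ oscillates by less than $b/2$ on every interval of length $3\ell$. Since $m\ell\ge b^{-a}$, both $\mathbb P(\Omega_b^c)$ and the mixing coefficient of (T2) at lag $\ell$ are negligible. Let $(\alpha,e)$ and $(\alpha',e')$ be independent copies of $(\min(-o,\ell),e_o)$.

**Lemma 1.** *For every integer $A\ge1$, let $J=2A+6$. There are weights $\nu_{\beta s}$, indexed by integers $0\le\beta\le2J+1$ and $0\le s\le J$ and bounded uniformly in $b$, with $\sum\nu_{\beta s}=1$ and $\sum s\nu_{\beta s}=0$, for which the following holds.*

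*Let $R\ge b^{1/4}$, where $R=h_++h_-$, or $R=h_+$ if $h_-=\infty$. Let $\psi$ be smooth, with $|\psi^{(j)}|\lesssim R^{-j}$ for each $j\ge0$. Suppose that $0$ and the support of $\psi$ lie in $[-h_-+\delta R,h_+-\delta R]$, for a fixed $\delta>0$. Then, uniformly in $h_\pm$ and $\psi$,*
$$
\begin{aligned}
&\mathbb E[\psi(r);H\le h_+,L\le h_-]\\
&\quad=\sum_{\beta,s}\nu_{\beta s}\,\mathbb E\!\int\psi(x)\,Q_{1+\alpha-\alpha'+b^2s}\big(x+e-e';\,h_++b\beta+e,\,h_-+b\beta-e\big)\,dx+O(b^A).
\end{aligned}
$$

**Proof.** If $h_-=\infty$, omit the lower barrier throughout.

*Step 1: the close.* Put $X_t=W_t-W_o-e_o$. Call $t\in\Pi$ a *breach* if $X_t+e_t\notin[-h_-,h_+]$. The left side is
$$
\mathbb E[\psi(X_{o'}+e_{o'});\text{ no breach in }(0,1]].
$$
On $\Omega_b$ we have $o'>1-\ell$. Since $b=o(R)$, a nonzero value of $\psi$ also excludes a breach in $(1-2\ell,1]$. Condition on $W$ and apply (T2) across $(1-2\ell,1-\ell]$. At negligible cost, this replaces $(1-o',e_{o'})$ by a pair $(\alpha',e')$ independent of $(W,\Pi)$. The pair has the stated law by (T1), because $m$ is an integer.

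Fix its value, and put $T=1-\alpha'$ and $\psi_1=\psi(\cdot+e')$. It remains to evaluate
$$
I=\mathbb E[\psi_1(X_T);\text{ no breach in }(0,T]].
$$

*Step 2: trials and weights.* Set $\tau'_0=0$. The $j$th *trial* begins at the first time $\tau_j>\tau'_{j-1}$ at which $X$ reaches $h_+-b$ or $-h_-+b$. It ends at the next time $\tau'_j$ at which $X$ is at distance $2b$ from the corresponding barrier. It is *passed* if it ends between the barriers and contains no breach.

Consider a trial started at a fixed time $t$, along a Brownian path independent of $\Pi$. The probability that it is passed with duration in $b^2\,d\zeta$ has the form $k(t,\zeta)\varrho(d\zeta)$. Here $\varrho$ is the law of the Brownian exit time from $(-1,3)$, and $0\le k\le1$. By (T1), $k$ is the same at both barriers and has period $1/m$ in $t$. It does not depend on $h_\pm$. Let $\bar k(\zeta)$ be its average over a period, and define the power series
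$$
\mathsf F(q)=\int e^{-q\zeta}\bar k(\zeta)\varrho(d\zeta),\qquad \mathsf S(y,q)=\frac{\sinh(y\sqrt{2q})}{\sqrt{2q}} .
$$
The coefficients of $\mathsf F$ are bounded uniformly in $b$, and $0\le\mathsf F(0)\le3/4$. Consider the equation
$$
\mathsf S(\mathsf B+1,q)=\mathsf F(q)\,\mathsf S(\mathsf B+2,q). \tag{A.6}
$$
At $q=0$ it is linear in $\mathsf B$, with slope $1-\mathsf F(0)\ge1/4$. It therefore has a formal power series solution $\mathsf B(q)$, each coefficient of which is bounded uniformly in $b$. Define the weights by
$$
\sum_{\beta,s}\nu_{\beta s}\,\beta^je^{qs}=\mathsf B(q)^j+O(q^{J+1}),\qquad0\le j\le2J+1. \tag{A.7}
$$
The matrix of this system is a tensor product of two fixed Vandermonde matrices, so the weights exist and are bounded. The case $j=0$ gives $\sum\nu_{\beta s}s^i=1\{i=0\}$ for $i\le J$.

*Step 3: an approximate solution.* For $0\le y\le(2J+1)b$, extend $\psi_1$ to a function that is odd about $h_++y$ and about $-h_--y$. Let $\mathcal U(t,x,y)$ be its convolution with $\phi_t$. Then $\mathcal U$ is bounded and solves the heat equation in $(t,x)$.

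A derivative of the extension at $x$, of order $i$ in $x$ and $j$ in $y$, is $O(R^{-i-j}(1+|x|/R)^j)$. It follows that every derivative of $\mathcal U$ of total order $j$ is $O(b^{-j/2})$, for $0\le t\le3$ and $|x|\le2R$. If $h_-=\infty$, this holds for all $x$.

Within $\delta R/2$ of a barrier the initial value vanishes. There we put $\mathcal U=0$ for $t<0$, which preserves smoothness, the heat equation and these bounds. Define
$$
\mathcal V(t,x)=\sum_{\beta,s}\nu_{\beta s}\,\mathcal U(T-t+b^2s,x,b\beta).
$$
By Gaussian tail bounds, $\mathcal V(t,x)$ is negligible when $t\ge T$ and $x$ is within $2b$ of a barrier. On $[-h_-,h_+]$, the time derivatives of $\mathcal U$ at $t=0$ do not depend on $y$. Taylor's formula therefore gives
$$
\mathcal V(T,x)=\psi_1(x)+O(b^{J/2}),\qquad x\in[-h_-,h_+]. \tag{A.8}
$$
We claim also that, for $t\ge0$,
$$
\mathcal V(t,h_+-b)=\int\mathcal V(t+b^2\zeta,h_+-2b)\,\bar k(\zeta)\varrho(d\zeta)+O(b^{J/2}), \tag{A.9}
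$$
and likewise at the lower barrier.

To see this, put $\mathcal N(t,y)=-\partial_x\mathcal U(t,h_++y,y)$, $q=b^2\partial_t$ and $q'=b\,\partial_y$. Oddness about $h_++y$, the heat equation and Taylor's formula give, for $i=1,2$,
$$
\begin{aligned}
&\mathcal U\big(t+b^2(s-\zeta),h_+-ib,b\beta\big)\\
&\quad=b\big[\mathsf S(\beta+i,q)\,e^{(s-\zeta)q+\beta q'}\big]_J\,\mathcal N(t,0)+O\big((1+\zeta)^{J+1}b^{J/2}\big).
\end{aligned}
$$
Here $[\cdot]_J$ is truncation at total degree $J$ in $(q,q')$. Up to $O(b^{J/2})$, the difference between the two sides of (A.9) is thus
$$
b\Big[\sum_{\beta,s}\nu_{\beta s}\,e^{sq}e^{\beta q'}\big\{\mathsf S(\beta+1,q)-\mathsf F(q)\mathsf S(\beta+2,q)\big\}\Big]_J\,\mathcal N(T-t,0).
$$
Only powers $\beta^j$ with $j\le2J+1$ survive the truncation. By (A.7), the summation substitutes $\mathsf B(q)$ for $\beta$. By (A.6), the result is zero. This proves (A.9).

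*Step 4: one trial.* Let $S_j$ be the indicator that $o>-\ell$, $|X_0|\le2b$, the first $j$ trials are passed, and $\tau'_j\le T$. Put $Y_j=S_j\mathcal V(\tau'_j,X_{\tau'_j})$. We show that, uniformly in $j\ge1$,
$$
\mathbb EY_j=\mathbb E\big[S_{j-1}\mathcal V(\tau_j,X_{\tau_j})\big]+O(b^{J/2}). \tag{A.10}
$$
The requirement $\tau'_j\le T$ can be dropped, because $\mathcal V$ is negligible near the barriers after $T$.

Split according to the cell $((i-1)\ell,i\ell]$ that contains $\tau'_{j-1}$. There are $O(1/\ell)$ cells. On each, $S_{j-1}$ and $X$ are determined by $W$ and by $\Pi$ up to time $i\ell$. On $\Omega_b$ we have $\tau_j>(i+1)\ell$. By (T2), at negligible cost we may decide whether trial $j$ is passed by using an independent copy of $\Pi$. The strong Markov property then turns $\mathbb EY_j$ into
$$
\mathbb E\Big[S_{j-1}\int\mathcal V(\tau_j+b^2\zeta,x_j)\,k(\tau_j,\zeta)\,\varrho(d\zeta)\Big],
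$$
where $x_j$ is the inner endpoint of the trial.

Condition on $\Pi$ and on the path up to $\tau'_{j-1}$. The path must move by $b$ before the next trial begins, and the time this takes is independent of the direction. So the law of $\tau_j$, restricted to either barrier, is a subprobability measure convolved with the density of the exit time from $(-b,b)$. That density is a Schwartz function rescaled by $b^2$.

Hence the density of $\tau_j$, multiplied by $\mathcal V(\cdot+b^2\zeta,x_j)$, has an $i$th derivative of $L^1$-norm $O(b^{-2i})$. Integrate by parts $i$ times against $k(\cdot,\zeta)-\bar k(\zeta)$, which has period $1/m$ and mean zero. Replacing $k$ by $\bar k$ costs $O((mb^2)^{-i})$ for every $i$, which is negligible. Now (A.9) gives (A.10).

*Step 5: summation.* Given $\Pi$, the process $\mathcal V(t,X_t)$ is a bounded martingale up to time $T$. Optional stopping, (A.8) and (A.10) yield
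$$
\mathbb EY_{j-1}=\mathbb E\big[S_{j-1}1\{\tau_j>T\}\psi_1(X_T)\big]+\mathbb EY_j+O(b^{J/2}).
$$
Sum over $j\le N=\lceil1/\ell\rceil$. On $\Omega_b$ each trial that starts before $T$ lasts longer than $\ell$, so $S_N=0$. Moreover, on $\Omega_b$,
$$
\sum_{j\le N}S_{j-1}1\{\tau_j>T\}\psi_1(X_T)=\psi_1(X_T)\,1\{\text{no breach in }(0,T]\}.
$$
Indeed, the first breach can only occur during a trial, a trial that ends outside the barriers contains a breach, and $\psi_1(X_T)=0$ if $T$ falls within a trial.

Therefore $I=\mathbb EY_0+O(b^{J/2}/\ell)$, and $b^{J/2}/\ell\le b^A$. By the martingale property between $o$ and 0, $\mathbb EY_0$ differs negligibly from $\mathbb E\mathcal V(-\alpha,-e)$. Expressing $\mathcal U$ through $Q$ and averaging over $(\alpha',e')$ proves the lemma. ∎

**Lemma 2.** *If $f$ is a kernel of order $K$, then $\mathbb Ef(z)=1+O(b^{K+1}+w^2)$.*

**Proof.** In (A.2), the region $R<b^{1/4}$ contributes negligibly, because on $\Omega_b$ it forces the range of $W$ over $[0,1]$ to be $O(b^{1/4})$. So does the region $R>1/b$, which forces $|r|\ge\delta/b$. The remaining region has area at most $b^{-2}$. There we apply Lemma 1 with $\psi=G(h_+,h_-,\cdot)$ and $A=K+3$.

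Expand in $(e,e')$ around zero. The linear terms have mean zero, since by (T1) the marks are symmetric given $(\alpha,\alpha')$. By (A.1), the remainder integrates to $O(w^2)$. Again by (A.1), the omitted values of $R$ can now be restored at negligible cost. With $t_s=1+\alpha-\alpha'+b^2s$, equation (A.3) gives
$$
\mathbb Ef(z)=\sum_{\beta,s}\nu_{\beta s}\,\mathbb E\big[t_s\Phi_f(b\beta/\sqrt{t_s})\big]+O(b^{K+1}+w^2).
$$
Finally, $\Phi_f(b\beta/\sqrt{t_s})=1+O(b^{K+1})$ and $\sum\nu_{\beta s}\mathbb Et_s=1$. ∎

We now prove the theorem in three parts. The sign symmetry in Part II and the martingale limit in Part III follow the method of CP. For the continuous record, Part I is not needed, (A.11) below is immediate, and $\Phi_f(0)=1$ replaces Lemma 2.

We may assume $\gamma\le1$ and, replacing $W$ by $\operatorname{sgn}(\sigma_0)W$, that $\sigma>0$. By localization, we may assume that all coefficients, as well as $1/\sigma$ and $1/\rho$, are bounded. The first two bars contribute $O_p(1/n)$ and are dropped. We set $z_i=0$ if there is no trade in $((i-2)/n,(i-1)/n]$. With probability tending to one, this changes no bar.

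Write $\xi_i=nf(z_i)$ and $s=(i-2)/n$. For $t\ge-1$, let
$$
\hat p_t=\sqrt n\,(p_{(i-1+t)/n}-p_s),
$$
and define $\hat W$ and $\hat B'$ in the same way. Let $\|\cdot\|$ be the supremum norm on $[-1,1]$.

In this time scale, let $\Pi^0$ be the trades obtained with the constant threshold $\rho_s$ in (T3). Given $\mathcal F_s$, it satisfies (T1) and (T2) with uniform constants. Indeed, independent thinning does not increase the mixing coefficient. For the probability of no point, split an interval of length $x/m$ into $\lfloor\sqrt x\rfloor$ equal pieces.

For a path $y$, let $\mathsf f(y)$ be the value of $f$ at the bar with prices $y_t+\sqrt n\,\omega_n\varepsilon_t$, $t\in\Pi^0$.

**Part I: freezing the intensity.** Let $\Pi^\pm$ be obtained with the thresholds $\rho_s\pm n^{-1/2+\gamma/20}$. By (T2) and Burkholder's inequality, the following hold on $[-1,1]$, outside an event of probability $O(n^{-A})$ for every $A$:

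- both $\Pi^0$ and the actual set of trades lie between $\Pi^-$ and $\Pi^+$;
- the gaps of $\Pi^-$ are shorter than $n^{-\gamma/2}$;
- $\hat p$ oscillates by at most $n^{-\gamma/5}$ on intervals of that length, and $\|\hat p\|\le n^{\gamma/20}$.

Both bars are then within $O(n^{-\gamma/5})$ of the continuously observed bar of $\hat p$ on $[0,1]$. Let $Z_i$ be the wicks and body of $\hat W$ on $[0,1]$. It follows that, for every $j\ge1$,
$$
\max_i\mathbb E\big|\sqrt n\,z_i-\sigma_{(i-1)/n}Z_i\big|^j\to0. \tag{A.11}
$$

At most four points of $\Pi^+$ determine its open, high, low and close. If they all belong to $\Pi^-$, then every set between $\Pi^-$ and $\Pi^+$ gives the same bar. Given $\mathcal F$, $\Pi^+$ and the noise, this fails with probability $O(n^{-1/2+\gamma/20})$. Hence
$$
\mathbb E|\xi_i-\mathsf f(\hat p)|\lesssim n^{-1/2+\gamma/20}\,n^{\gamma/20}\,n^{-\gamma/5}=o(n^{-1/2}).
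$$

**Part II: freezing the volatility.** Let $\bar\mu,\bar\sigma',\bar v'$ be the averages of $\mu,\sigma',v'$ over $[s-1/n,s]$. By (V),
$$
\hat p=\sigma_s\hat W+n^{-1/2}(\mathcal A+\mathcal R_i),\qquad \mathcal A_t=\bar\mu\,(t+1)+\int_{-1}^t(\bar\sigma'\hat W+\bar v'\hat B')\,d\hat W .
$$
Burkholder's inequality gives
$$
\mathbb E\|\mathcal R_i\|^2\lesssim\frac1n+n\,\mathbb E\int_s^{s+2/n}\big(|\mu_u-\bar\mu|^2+|\sigma'_u-\bar\sigma'|^2+|v'_u-\bar v'|^2\big)\,du .
$$
By continuity of translation in $L^2$, the average of this bound over $i$ tends to zero. Since $\nabla f$ grows at most linearly, removing the $\mathcal R_i$ changes $n^{-1/2}\sum_i\mathsf f(\hat p)$ by $o(1)$ in $L^1$.

Put $y^0=\sigma_s\hat W$ and $y^\pm=y^0\pm n^{-1/2}\mathcal A$. Changing the signs of $\hat W$, $\hat B'$ and the noise preserves $\mathcal A$ and the conditional law given $\mathcal F_s$. As $f$ is even,
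$$
\mathbb E[\mathsf f(y^+)\mid\mathcal F_s]=\mathbb E[\mathsf f(y^-)\mid\mathcal F_s].
$$
Let $\mathbf x^0,\mathbf x^\pm$ be the corresponding triples $(H,L,r)$. The Lipschitz gradient gives
$$
|\mathsf f(y^+)+\mathsf f(y^-)-2\mathsf f(y^0)|\lesssim|\mathbf x^0|\,|\mathbf x^++\mathbf x^--2\mathbf x^0|+n^{-1}\|\mathcal A\|^2 .
$$
The open and close cancel in the second difference. If the highs of the two perturbed bars are attained at $t^\pm$, then
$$
0\le H^++H^--2H^0\le n^{-1/2}(\mathcal A_{t^+}-\mathcal A_{t^-}).
$$
The gaps, the rescaled noise and $n^{-1/2}\|\mathcal A\|$ all tend to zero. So both $t^\pm$ approach the almost surely unique maximizer of $\hat W$ on $[0,1]$, in probability and uniformly in $i$.

The process $\mathcal A$ is a combination, with bounded coefficients, of three continuous processes with fixed laws and all moments. Thus $\mathcal A_{t^+}-\mathcal A_{t^-}\to0$ in $L^2$, uniformly in $i$. The same argument applies to the low. Consequently,
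$$
\max_i\mathbb E\big|\mathbb E[\mathsf f(y^+)-\mathsf f(y^0)\mid\mathcal F_s]\big|=o(n^{-1/2}).
$$

Choose $\vartheta$ with $1/(2K+2)<\vartheta<\gamma/2$. Let $w=o(n^{-1/4})$ be a deterministic bound for $\sqrt n\,\omega_n/\sigma_s$, and put $b=\max(w,n^{-\vartheta})$. Then $m\ge b^{-\gamma/\vartheta}$ with $\gamma/\vartheta>2$. Lemma 2, applied conditionally, gives
$$
\mathbb E[\mathsf f(y^0)\mid\mathcal F_s]=\sigma_s^2+O(b^{K+1}+w^2)=\sigma_s^2+o(n^{-1/2}). \tag{A.12}
$$
Put $d_i=\xi_i-\sigma^2_{(i-1)/n}f(Z_i)$. Since $\mathbb E[\sigma^2_{(i-1)/n}\mid\mathcal F_s]=\sigma_s^2+O(1/n)$, Parts I and II show that
$$
n^{-1/2}\sum_i\mathbb E[d_i\mid\mathcal F_{(i-2)/n}]\to0\quad\text{in }L^1. \tag{A.13}
$$

**Part III: the limit.** By (A.11), $\max_i\mathbb Ed_i^4\to0$. Let $\bar d_i=\mathbb E[d_i\mid\mathcal F]$, which is $\mathcal F_{i/n}$-measurable.

Given $\mathcal F$, the variable $d_i$ depends only on the points, marks and uniforms in $((i-2)/n,i/n]$. By (T2) and Hölder's inequality, for $|i-j|\ge3$ the conditional covariance of $d_i$ and $d_j$ is $O(m^{-A})$ in $L^1$, for every $A$. Hence $n^{-1/2}\sum_i(d_i-\bar d_i)\to0$ in $L^2$.

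The variables $\bar d_i-\mathbb E[d_i\mid\mathcal F_{(i-2)/n}]$ are uncorrelated at lags of two or more, so their sum is also $o_p(\sqrt n)$. With (A.13), we obtain $n^{-1/2}\sum_id_i\to0$ in probability.

Under (V), $n^{-1}\sum_i\sigma^2_{(i-1)/n}-IV=O_p(1/n)$. Therefore
$$
\sqrt n\,\big(RRV^\Delta(f)-IV\big)=\sum_in^{-1/2}\sigma^2_{(i-1)/n}\big(f(Z_i)-1\big)+o_p(1).
$$
The summands are martingale differences with the following properties.

- Their conditional variances up to time $t$ sum to $\Lambda_f\int_0^t\sigma_u^4du+o_p(1)$.
- Their conditional fourth moments sum to $O(1/n)$.
- They are conditionally uncorrelated with the increments of $W$, because $f$ is even.
- They are conditionally uncorrelated with the increments of every bounded martingale orthogonal to $W$, because $f(Z_i)-1$ is a stochastic integral with respect to $W$.

These are the conditions of Jacod and Shiryaev (2003, Theorem IX.7.28), whose conclusion is the asserted stable convergence. The consistency of $RRQ^\Delta$ follows from (A.11) and the martingale law of large numbers. ∎

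### A.4 Proof of Theorem 3

We have $f_\eta(\lambda z)=\lambda^2f_{\eta/\lambda}(z)$ and $\sup|f_\eta-f_0|\lesssim\eta^2$. As functions of $(H,L,r)$, the $f_\eta$ are even, vanish to second order at the origin, and have gradients that are Lipschitz uniformly in $\eta$. Parts I–III therefore apply with $f_{1/\log n}$ in the rescaled bars and $f_0$ in the limit, once (A.12) is established.

For that, take $b=\max(w,n^{-\gamma/4})$. In the setting of Lemma 1, with $\eta$ of order $1/\log n$, it suffices to show that $\mathbb Ef_\eta(z)=1+O(w^2)$ up to a negligible term. By (T1), this holds for $\mathbb Er^2$. By symmetry, it remains to show that $\mathbb Ea_\eta(2H-r,|r|)$ is negligible.

Multiplying by $1-\chi(b(2H-r))$ changes this mean negligibly. Write the resulting variable as $\tilde a(H,r)$. The function $\tilde a(h,x)$ is smooth, with compact support in $\{h>x^+\}$. On its support, $h$ and $h-x$ are comparable to $S=2h-x$, and $\eta\le S\le2/b$. Moreover,
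$$
\tilde a(H,r)=-\int\partial_h\tilde a(h,r)\,1\{H\le h\}\,dh .
$$
Apply Lemma 1 with $h_+=h$, $h_-=\infty$ and $\psi=h^{-1}\partial_h\tilde a(h,\cdot)$. In this case $Q_t(x;h,\infty)=\phi_t(x)-\phi_t(2h-x)$. So, up to $O(b^{A-2})$, the mean of $\tilde a(H,r)$ is a signed mixture of the integrals
$$
\iint\partial_h\tilde a(h,x)\big[\phi_t(2h-x+2b\beta+e+e')-\phi_t(x+e-e')\big]\,dh\,dx .
$$
The second term integrates to zero in $h$. After integration by parts, the first is the integral of $\tilde a$ against a function of $S$ alone. It vanishes because $\int_{-S}^S\kappa(|x|/S)\,dx=0$ for every $S$. Since $A$ is arbitrary, the proof is complete. ∎

## References

Barndorff-Nielsen, O. E. and Shephard, N. (2002). Econometric analysis of realized volatility and its use in estimating stochastic volatility models. *Journal of the Royal Statistical Society B* 64.

Blanchet, J. and Glynn, P. (2006). Complete corrected diffusion approximations for the maximum of a random walk. *Annals of Applied Probability* 16.

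Broadie, M., Glasserman, P. and Kou, S. (1997). A continuity correction for discrete barrier options. *Mathematical Finance* 7.

Christensen, K. and Podolskij, M. (2007). Realized range-based estimation of integrated variance. *Journal of Econometrics* 141. arXiv:2601.20463.

Christensen, K. and Podolskij, M. (2012). Asymptotic theory of range-based multipower variation. *Journal of Financial Econometrics* 10. arXiv:2602.19287.

Christensen, K., Podolskij, M. and Vetter, M. (2009). Bias-correcting the realized range-based variance in the presence of market microstructure noise. *Finance and Stochastics* 13.

Duembgen, M. and Podolskij, M. (2015). High-frequency asymptotics for path-dependent functionals of Itô semimartingales. *Stochastic Processes and their Applications* 125.

Garman, M. B. and Klass, M. J. (1980). On the estimation of security price volatilities from historical data. *Journal of Business* 53.

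Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal* 21.

Klößner, S. (2008). Estimating volatility using intradaily highs and lows. Working paper, Saarland University.

Li, Y., Nolte, I., Nolte, S. and Yu, S. (2025). Realized candlestick wicks. *Journal of Econometrics* 250.

Martens, M. and van Dijk, D. (2007). Measuring volatility with the realized range. *Journal of Econometrics* 138.

Meilijson, I. (2011). The Garman–Klass volatility estimator revisited. *REVSTAT* 9.

Parkinson, M. (1980). The extreme value method for estimating the variance of the rate of return. *Journal of Business* 53.

Rogers, L. C. G. and Satchell, S. E. (1991). Estimating variance from high, low and closing prices. *Annals of Applied Probability* 1.

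Saichev, A., Sornette, D. and Filimonov, V. (2009). Most efficient homogeneous volatility estimators. arXiv:0908.1677.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Advances in Applied Probability* 11.

Yang, D. and Zhang, Q. (2000). Drift-independent volatility estimation based on high, low, open, and close prices. *Journal of Business* 73.
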